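\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mean}[1]{\langle#1\rangle}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf1}

\begin{document}

\title[Functions of a matrix with random eigenvectors]{The error of polynomial approximation\\ of a function of a matrix\\ with random eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 60B20, 15A60, 41A10}

\keywords{function of a matrix, interpolation polynomial, random test matrix, condition number, two-sided estimate}


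\begin{abstract}
Let $A=TDT^{-1}$, where $D$ is a complex diagonal $N\times N$ matrix and the entries of $T$ are independent copies of a real centered subgaussian random variable with a bounded density. Let $\mean f$ and $s(f)$ be the mean and the standard deviation of a function $f$ over the eigenvalues, and $\varkappa(T)$ be the condition number of $T$. We prove that, in the spectral norm,
\begin{equation*}
\norm{f(A)-\mean f\one}=\bigl(\tfrac12+o(1)\bigr)\varkappa(T)\,s(f)
\end{equation*}
in probability as $N\to\infty$, uniformly on non-random spaces of functions that have moderate dimension and do not concentrate at few eigenvalues. For all $D$ and $f$ at once, the left side lies between $c_\delta Ns(f)/\log N$ and $C_\delta N\sqrt{\log N}\,s(f)$ with probability at least $1-\delta$ if $N$ is large; for Gaussian $T$ both orders are attained. It follows that least squares approximation on the spectrum is nearly best for $f(A)$. For fixed points of interpolation and independent eigenvalues, we also find the limit of the ratio of the Kurbatov--Kurbatova estimate to the true interpolation error.
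\end{abstract}

\maketitle

\section*{Introduction}
Error estimates for functions of matrices~\cite{Higham} are conveniently tested on matrices whose functions are known exactly. A common recipe is to choose a diagonal matrix $D=\diag(d_1,\dots,d_N)$ and a matrix $T$ with independent random entries, and to put $A=TDT^{-1}$. Kurbatov and Kurbatova~\cite{KK} used this recipe to test their estimate
\begin{equation}\label{e:KK}
\norm{f(A)-p(A)}\le\frac1{n!}
\max_{\substack{t\in[0,1]\\\mu\in\co\{z_1,\dots,z_n\}}}
\bigl\lVert\Omega(A)f^{(n)}\bigl((1-t)\mu\one+tA\bigr)\bigr\rVert .
\end{equation}
Here $p$ is the polynomial interpolating $f$ at $z_1,\dots,z_n$, $\Omega(z)=\prod_{k=1}^n(z-z_k)$, $\one$ is the identity matrix, and $\co$ denotes the convex hull. (The case of a Taylor polynomial is due to Mathias~\cite{Mathias}; a rational version is given in~\cite{FKK}.) With $N=1024$ and entries of $T$ uniform in $[-1,1]$, they observed that the two sides of~\eqref{e:KK} differ by a small factor, although the condition number $\varkappa(T)=\norm T\,\norm{T^{-1}}$ is large.

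In this paper, we ask what such an experiment measures: which quantity of a scalar function $f$ determines the spectral norm of $f(A)$? For a normal matrix it is the maximum of $|f|$ on the spectrum. For $TDT^{-1}$ it turns out to be the standard deviation $s(f)$, where
\begin{equation*}
\mean f=\frac1N\sum_{k=1}^Nf(d_k),\qquad
s(f)^2=\frac1N\sum_{k=1}^N|f(d_k)-\mean f|^2 .
\end{equation*}
We assume that the entries of $T$ are real, identically distributed, centered, subgaussian, and have a bounded density. Then $\norm{f(A)-\mean f\one}$ is asymptotically equal to $\frac12\varkappa(T)s(f)$ on every non-random space of functions that satisfies the size condition~\eqref{e:size} (Theorem~\ref{t:asympt}). With probability close to one, the same relation holds up to the factors $1/\log N$ and $\sqrt{\log N}$ for all functions and all spectra simultaneously, even if they are chosen after $T$ (Theorem~\ref{t:all}). For Gaussian $T$ neither factor can be improved (Theorem~\ref{t:sharp}). Thus the natural points of interpolation for these matrices come from orthogonal polynomials rather than from minimax polynomials. For fixed points and independent eigenvalues, the ratio of the two sides of~\eqref{e:KK} has a non-random limit, and this limit can be arbitrarily large even for $f(z)=e^z$.

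The known general estimates of $\norm{f(A)}$ do not detect this behavior. The classical bound $\norm{f(A)}\le\varkappa(T)\max_k|f(d_k)|$, see~\cite{Higham}, can be combined with the known asymptotics of $\varkappa(T)$~\cite{Edelman,TV}, which has order $N$. But it involves the maximum of $|f|$, and it differs from the accompanying lower bound $\max_k|f(d_k)|$ by the whole factor $\varkappa(T)$. Theorem~\ref{t:all} replaces this gap of order $N$ by $\log^{3/2}N$, and Theorem~\ref{t:asympt} closes it. The estimates via the numerical range~\cite{CP}, now available with the sharp constant~$2$, see, e.g.,~\cite{OAI}, require $f$ on a set that is about $N$ times wider than the standard deviation of the eigenvalues. The theory of eigenvector overlaps, see, e.g.,~\cite{BD}, deals with another model, in which the entries of $A$ itself are independent. Closest to our proofs are the results on delocalization~\cite{RV-deloc,RV-nogaps} and on equidistribution of singular vectors~\cite{CEHS}; borrowed ideas are indicated where they are used. We do not know of an earlier asymptotic formula or two-sided estimate of this kind for $\norm{f(TDT^{-1})}$.

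In Section~\ref{s:matrix}, we collect the properties of $T$ that we need. In Section~\ref{s:asympt}, we prove the asymptotic formula, and in Section~\ref{s:estimate}, the two-sided estimate and its sharpness. In Section~\ref{s:experiment}, we apply them to approximation and to the experiment of~\cite{KK}.

\section{The random matrix}\label{s:matrix}
Throughout the paper, $\xi$ is a real random variable with a bounded density such that $\EE\xi=0$, $\EE\xi^2=1$, and $\EE e^{a\xi^2}<\infty$ for some $a>0$. The entries of the $N\times N$ matrix $T$ are independent copies of $\xi$. Multiplication of $T$ by a number changes neither $A$ nor $\varkappa(T)$, so the model of~\cite{KK} is included.

We denote by $|\cdot|$ the Euclidean norm of a vector, and by $\norm\cdot$ and $\norm\cdot_F$ the spectral and Frobenius norms of a matrix. Positive constants $c$ and $C$ depend only on the law of $\xi$ and may change from line to line. The abbreviation w.h.p.\ means ``with probability tending to $1$ as $N\to\infty$''. The symbols $O_P(1)$ and $o_P(1)$ stand for sequences that are, respectively, bounded and convergent to zero in probability.

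Let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $T$. We use the following known facts. By~\cite{YBK},
\begin{equation}\label{e:norm}
\norm T=\bigl(2+o_P(1)\bigr)\sqrt N .
\end{equation}
By~\cite{TV} (and~\cite{Edelman} in the Gaussian case),
\begin{equation}\label{e:least}
\PP\bigl(\sqrt N\sigma_1\ge u\bigr)\to e^{-u-u^2/2},\qquad u>0 .
\end{equation}
By~\cite[Theorem 1.6]{Wei},
\begin{equation}\label{e:second}
\sqrt N\sigma_2=O_P(1).
\end{equation}
Finally, if $\zeta$ is a vector of independent copies of $\xi$, and $B$ is a non-random real matrix with $m$ orthonormal rows, then for $u>0$
\begin{align}
\PP\bigl(\bigl||B\zeta|-\sqrt m\bigr|>u\bigr)&\le2e^{-cu^2},\label{e:conc}\\
\PP\bigl(|B\zeta|\le u\sqrt m\bigr)&\le(Cu)^m,\label{e:ball}
\end{align}
see~\cite{RV-HW} and~\cite{RV-ball}, respectively.

The matrix $T$ is almost surely invertible. Let $t_k$ be the columns of $T$, and $r_k$ be the rows of $T^{-1}$. The matrices $P_k=t_kr_k$ are projections with the sum $\one$. From~\eqref{e:conc} we have
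\begin{equation}\label{e:columns}
\max_k\bigl||t_k|^2/N-1\bigr|=o_P(1).
\end{equation}
For $x\in\mathbb C^N$, we set
\begin{equation*}
\Theta(x)=T\diag(x)T^{-1}=\sum_{k=1}^Nx_kP_k,
\end{equation*}
and we denote by $H$ the hyperplane $\sum_kx_k=0$. For $x_k=f(d_k)-\mean f$ we have
\begin{equation}\label{e:dictionary}
x\in H,\qquad|x|=\sqrt N\,s(f),\qquad\Theta(x)=f(A)-\mean f\one .
\end{equation}

The next lemma is proved by known devices: projected biorthogonal systems as in~\cite{Wei}, and test vectors as in~\cite{RV-deloc,TV}.

\begin{lemma}\label{l:rows}
The rows of $T^{-1}$ have the following properties.
\begin{itemize}
\item[(a)] $\norm{T^{-1}}_F=O_P(\sqrt N)$.
\item[(b)] W.h.p., $\min_k|r_k|\ge c/\sqrt{\log N}$.
\item[(c)] There is a constant $C_0$ such that for any non-random integers $m=m(N)$ with $C_0\log N\le m<N$, w.h.p.\ there exists an orthogonal projection $Q$ of rank $m$ with $\max_k|r_k(\one-Q)|\le2/\sqrt m$.
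\item[(d)] $\max_k|r_k|=O_P(\sqrt{\log N})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $0\le m<N$, and let $\one-Q$ be the orthogonal projection onto the span of $t_{m+1},\dots,t_N$. Then $r_k(\one-Q)=0$ for $k\le m$. For $k>m$, let $\rho_ky_k$, where $\rho_k>0$ and $|y_k|=1$, be the projection of $t_k$ onto the orthogonal complement of $\{t_l:l>m,\ l\ne k\}$. This complement has dimension $m+1$ and is independent of $t_k$. So~\eqref{e:conc} and~\eqref{e:ball} apply to $\rho_k$, with $m+1$ in place of $m$. The vector $(\one-Q)r_k^*$ lies in the span of $t_{m+1},\dots,t_N$, has the inner product $1$ with $t_k$, and is orthogonal to the rest of these columns. Hence it equals $y_k/\rho_k$, and
\begin{equation*}
|r_k(\one-Q)|=1/\rho_k,\qquad k>m.
\end{equation*}

(a) Take $m=2$. By~\eqref{e:ball}, $\EE\rho_k^{-2}\le C$. It remains to use~\eqref{e:least} and the inequality $\norm{T^{-1}}_F^2\le2\sigma_1^{-2}+\sum_{k>2}\rho_k^{-2}$.

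(b) Take $m=0$. By~\eqref{e:conc}, w.h.p.\ $\max_k\rho_k\le C\sqrt{\log N}$.

(c) By~\eqref{e:conc}, $\min_k\rho_k\ge\sqrt m/2$ with probability at least $1-2Ne^{-cm}$.

(d) Take $m=\lceil C_0\log N\rceil$, with $C_0$ large. For $k>m$ we have
\begin{equation*}
y_k^*=(y_k^*T)T^{-1}=\rho_kr_k+\sum_{j\le m}(y_k^*t_j)r_j .
\end{equation*}
The vector $y_k$ is independent of $t_1,\dots,t_m$. By~\eqref{e:conc}, w.h.p.\ $\sum_{j\le m}(y_k^*t_j)^2\le4m$ and $\rho_k\ge\sqrt m/2$ for all $k>m$. Then
\begin{equation*}
\max_k|r_k|\le\frac2{\sqrt m}+4\Bigl(\sum_{j\le m}|r_j|^2\Bigr)^{1/2}.
\end{equation*}
The rows $r_j$ are exchangeable, so the expectation of $\sum_{j\le m}|r_j|^2/\norm{T^{-1}}_F^2$ is $m/N$. By Markov's inequality and~(a), $\sum_{j\le m}|r_j|^2=O_P(m)$.
\end{proof}

\section{The asymptotic formula}\label{s:asympt}
\begin{theorem}\label{t:asympt}
For each $N$, let $d_1,\dots,d_N\in\mathbb C$ be non-random, $A=TDT^{-1}$, and $\mathcal F$ be a non-random linear space of functions on $\{d_1,\dots,d_N\}$ that contains the constants and has dimension $\ell+1\ge2$. Let $\Lambda$ be the least number such that
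\begin{equation*}
\max_k|f(d_k)-\mean f|^2\le\Lambda\,s(f)^2,\qquad f\in\mathcal F .
\end{equation*}
Assume that
\begin{equation}\label{e:size}
\ell\Lambda\log N=o(N).
\end{equation}
Then, uniformly in $f\in\mathcal F$,
\begin{equation*}
\norm{f(A)-\mean f\one}=\bigl(\tfrac12+o_P(1)\bigr)\varkappa(T)\,s(f).
\end{equation*}
The same formula holds for $\min_{\gamma\in\mathbb C}\norm{f(A)-\gamma\one}$.
\end{theorem}

\begin{proof}
The vectors $x$ from~\eqref{e:dictionary} that correspond to $f\in\mathcal F$ form a subspace $E\subseteq H$ of dimension $\ell$. Let $x^1,\dots,x^\ell$ be an orthonormal basis of $E$, and $\theta=\Lambda/N$. The definition of $\Lambda$ gives $\sum_a|x^a_k|^2\le\theta$ for every $k$. By~\eqref{e:norm} and~\eqref{e:dictionary}, the first assertion is equivalent to
\begin{equation}\label{e:goal}
\norm{\Theta(x)}=\bigl(1+o_P(1)\bigr)\norm{T^{-1}}\quad\text{uniformly in }x\in E,\ |x|=1 .
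\end{equation}

Let $\pi$ be a uniformly distributed permutation independent of $T$. A permutation of columns preserves the law of $T$ and the value of $\norm{T^{-1}}$. Therefore it suffices to prove~\eqref{e:goal} for $\Theta_\pi(x)=\sum_kx_{\pi(k)}P_k$. We fix $T$, denote by $\EE_\pi$ the average over $\pi$, and put
\begin{equation*}
\Theta_a=\Theta_\pi(x^a),\qquad G_{ab}=\Theta_a^*\Theta_b .
\end{equation*}
Since $x^a,x^b\in H$, the average of $\overline{x^a_{\pi(k)}}\,x^b_{\pi(l)}$ equals $\delta_{ab}/N$ for $k=l$, and $-\delta_{ab}/(N(N-1))$ for $k\ne l$. Using $\sum_kP_k=\one$, we obtain
\begin{equation*}
\EE_\pi G_{ab}=\delta_{ab}M,\qquad
M=\frac1{N-1}\Bigl(\sum_k|t_k|^2r_k^*r_k-\frac1N\one\Bigr).
\end{equation*}
We have $\sum_kr_k^*r_k=(T^{-1})^*T^{-1}$. Hence~\eqref{e:columns} and~\eqref{e:least} imply
\begin{equation}\label{e:M}
\norm M=\bigl(1+o_P(1)\bigr)\norm{T^{-1}}^2 .
\end{equation}

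To estimate the fluctuations, we use the fact that the random transposition walk has the spectral gap $2/N$~\cite{DS}. It means that for any function $G$ of $\pi$ with values in a Euclidean space,
\begin{equation}\label{e:Poincare}
\EE_\pi|G-\EE_\pi G|^2\le\frac1{4N}\sum_{k,l=1}^N\EE_\pi|G(\pi\tau_{kl})-G(\pi)|^2,
\end{equation}
where $\tau_{kl}$ interchanges $k$ and $l$. We fix $k$ and $l$, and mark the values at $\pi\tau_{kl}$ by a prime. Then
\begin{gather*}
\Delta_a:=\Theta_a'-\Theta_a=\bigl(x^a_{\pi(l)}-x^a_{\pi(k)}\bigr)(P_k-P_l),\\
G_{ab}'-G_{ab}=\Delta_a^*\Theta_b+(\Delta_b^*\Theta_a')^* .
\end{gather*}
Here $\sum_a|x^a_{\pi(l)}-x^a_{\pi(k)}|^2\le4\theta$, and $\Theta_a'$ has the same law as $\Theta_a$. Therefore
\begin{align*}
\sum_{a,b}\EE_\pi\norm{G_{ab}'-G_{ab}}_F^2
&\le16\theta\sum_b\EE_\pi\norm{(P_k-P_l)^*\Theta_b}_F^2\\
&\le32\theta\sum_b\EE_\pi\bigl(\norm{P_k^*\Theta_b}_F^2+\norm{P_l^*\Theta_b}_F^2\bigr).
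\end{align*}
Put $\omega=\max_k|r_k|$. Since $\norm{P_k^*\Theta_b}_F=|r_k|\,|t_k^*\Theta_b|$, we have
\begin{equation*}
\sum_k\norm{P_k^*\Theta_b}_F^2\le\omega^2\norm{T^*\Theta_b}_F^2
\le\omega^2\norm T^4\sum_k|x^b_{\pi(k)}|^2|r_k|^2,
\end{equation*}
and the average of the last sum is $\norm{T^{-1}}_F^2/N$. Now~\eqref{e:Poincare}, Lemma~\ref{l:rows}(a,d), and~\eqref{e:norm} give
\begin{equation*}
\EE_\pi\sum_{a,b}\norm{G_{ab}-\delta_{ab}M}_F^2
\le\frac{16\ell\theta\omega^2}N\norm T^4\norm{T^{-1}}_F^2=O_P(\ell\Lambda N\log N).
\end{equation*}
By~\eqref{e:size} and Markov's inequality, the sum under $\EE_\pi$ is $o_P(N^2)$. For a unit vector $x=\sum_a\alpha_ax^a$, the Cauchy--Schwarz inequality yields
\begin{equation*}
\norm{\Theta_\pi(x)^*\Theta_\pi(x)-M}
=\Bigl\lVert\sum_{a,b}\bar\alpha_a\alpha_b(G_{ab}-\delta_{ab}M)\Bigr\rVert=o_P(N)
\end{equation*}
uniformly in $x$. Since $N/\norm{T^{-1}}^2=O_P(1)$ by~\eqref{e:least}, this and~\eqref{e:M} prove~\eqref{e:goal}.

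To prove the last assertion, let $x\in E$, $|x|=1$, and $\Theta=\Theta(x)$. We take unit vectors $u$ and $v$ with $\Theta v=\norm\Theta u$ and $\Theta^*u=\norm\Theta v$. Then $u^*\Theta^2v=\norm\Theta^2v^*u$. But $\norm{\Theta^2}=\norm{T\diag(x)^2T^{-1}}\le\varkappa(T)\theta$. So~\eqref{e:goal} gives $|v^*u|=O_P(\theta)=o_P(1)$ uniformly in $x$. It remains to note that for any $\gamma\in\mathbb C$
\begin{equation*}
\norm{\Theta-\gamma\one}\ge\bigl|\norm\Theta u-\gamma v\bigr|\ge\norm\Theta\sqrt{1-|v^*u|^2}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{r:fixed}
Let all the eigenvalues lie in a fixed compact set $S$, and let their empirical distributions converge weakly to a measure with the support $S$. If $\mathcal F$ is a fixed finite-dimensional space of continuous functions on $S$, then $\Lambda$ remains bounded, because $s$ converges to a norm on $\mathcal F$ modulo constants. So~\eqref{e:size} holds.
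\end{remark}

\section{The two-sided estimate}\label{s:estimate}
The preceding proof needs $f$ and $D$ to be chosen independently of $T$. The following theorem has no such restriction.

\begin{theorem}\label{t:all}
For every $\delta>0$ there exist positive $c_\delta$, $C_\delta$, and $N_\delta$, depending only on $\delta$ and the law of $\xi$, such that for $N\ge N_\delta$ the matrix $T$ has the following property with probability at least $1-\delta$. For every complex diagonal matrix $D$ and every function $f$ on its spectrum, the matrix $A=TDT^{-1}$ satisfies
\begin{equation}\label{e:all}
c_\delta\frac N{\log N}\,s(f)\le\norm{f(A)-\mean f\one}\le C_\delta N\sqrt{\log N}\,s(f).
\end{equation}
\end{theorem}

The difficulty is in the lower bound. Let $v_1$ and $v_2$ be the right singular vectors that correspond to $\sigma_1$ and $\sigma_2$. A diagonal matrix can map $v_1$ to $v_2$, so it can keep one vector nearly annihilated by $T$. We show that it cannot do so with two orthogonal vectors at once, apart from the trivial case of a scalar matrix. The reason is that this would force quadratic relations between the coordinates of nearly annihilated vectors, and the next lemma excludes such relations. For $h=1$ it is a weak form of the no-gaps delocalization of~\cite{RV-nogaps}.

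For a real quadratic form $\varphi$ on $\mathbb R^h$, we set $\norm\varphi=\max_{|y|=1}|\varphi(y)|$.

\begin{lemma}\label{l:quadric}
There is a constant $\eta\in(0,1)$ such that w.h.p.\ the following holds. Let $W$ be a real $N\times h$ matrix, $1\le h\le4$, with orthonormal columns and with $\norm{TW}_F\le\eta\sqrt N$. Then for every quadratic form with $\norm\varphi=1$, more than $3N/4$ of the rows $W_k$ of $W$ satisfy $|\varphi(W_k)|>\eta/N$. In particular, for every quadratic form $\varphi$,
\begin{equation}\label{e:quadric}
\sum_{k=1}^N|\varphi(W_k)|\ge\frac\eta2\norm\varphi .
\end{equation}
\end{lemma}

\begin{proof}
We fix $h$ and $\eta\in(0,1)$; the constants $C$ below do not depend on $\eta$. Let $\mathcal W$ be the non-random set of all $W$ with orthonormal columns such that, for some $\varphi$ of norm $1$, at least $N/4$ rows satisfy $|\varphi(W_k)|\le\eta/N$. We partition $\mathbb R^{N\times h}$ into cubes with the side $\eta$ and count the cubes that meet $\sqrt N\,\mathcal W$.

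Let $Y\in\sqrt N\,\mathcal W$. Since $\norm Y_F^2\le4N$, at most $N/9$ rows of $Y$ are longer than $6$. So there is a set $I$ of at least $N/8$ indices $k$ with $|Y_k|\le6$ and $|\varphi(Y_k)|\le\eta$. We approximate $\varphi$ by a form $\varphi'$ from a fixed $\eta$-net in the unit sphere of the space of forms; the net can be taken with at most $(3/\eta)^{10}$ elements. Every $Y'$ in the same cube as $Y$ satisfies $|Y_k'-Y_k|\le2\eta$ for all $k$, and hence
\begin{equation}\label{e:cube}
\norm{Y'}_F^2\le16N;\qquad|Y_k'|\le8,\quad|\varphi'(Y_k')|\le100\eta\quad\text{for }k\in I.
\end{equation}
The set $\{y\in\mathbb R^h:|y|\le8,\ |\varphi'(y)|\le100\eta\}$ has volume at most $C\sqrt\eta$. To see this, we integrate first along an eigenvector of $\varphi'$ with the eigenvalue $\pm1$, and note that $\{u\in\mathbb R:|u^2-a|\le100\eta\}$ has length at most $C\sqrt\eta$ for every $a$. Bounding the indicator of the first condition in~\eqref{e:cube} by $\exp(16N-\norm{Y'}_F^2)$ and integrating row by row, we see that for given $I$ and $\varphi'$ the set~\eqref{e:cube} has volume at most $C^N\eta^{N/16}$. There are at most $2^N$ sets $I$. Thus the number of cubes is at most $C^N\eta^{N/16-hN-10}$.

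We choose one point $\sqrt NW'$, $W'\in\mathcal W$, in each of these cubes. Every $W\in\mathcal W$ satisfies $\norm{W-W'}_F\le2\eta$ for one of the chosen $W'$. If $\norm T\le3\sqrt N$ and $\norm{TW}_F\le\eta\sqrt N$, then $\norm{TW'}_F\le7\eta\sqrt N$. The linear map $T\mapsto TW'$ from $\mathbb R^{N^2}$ to $\mathbb R^{hN}$ has a matrix with orthonormal rows. By~\eqref{e:ball}, the last inequality has probability at most $(C\eta)^{hN}$. Consequently,
\begin{equation*}
\PP\bigl(\norm{TW}_F\le\eta\sqrt N\text{ for some }W\in\mathcal W\bigr)
\le\PP\bigl(\norm T>3\sqrt N\bigr)+C^N\eta^{N/16-10}.
\end{equation*}
The right side tends to zero if $\eta$ is a sufficiently small constant.
\end{proof}

We say that $x\in\mathbb R^N$ has \emph{median zero} if at least $N/2$ of its coordinates are nonnegative and at least $N/2$ are nonpositive.

\begin{lemma}\label{l:pair}
Let $T$ have the property from Lemma~\ref{l:quadric}, and $\varepsilon=\eta^4/257$. Let $V$ be a real $N\times2$ matrix with orthonormal columns and with $\norm{TV}_F\le\varepsilon\sqrt N$. Let $X=\diag(x)$, where $x\in\mathbb R^N$ has median zero. Then
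\begin{equation*}
\norm{TXV}_F\ge\varepsilon\sqrt N\,\norm{XV}_F .
\end{equation*}
\end{lemma}

\begin{proof}
Assume the contrary: $\norm{XV}_F=1$ and $\norm{TXV}_F<\varepsilon\sqrt N$. We write
\begin{equation*}
XV=VB+Z,\qquad B=V^*XV .
\end{equation*}
The matrix $B$ is symmetric, $\norm B\le1$, and $V^*Z=0$. Besides, $\norm{TZ}_F\le2\varepsilon\sqrt N$. After multiplying $V$ on the right by an orthogonal matrix, we may assume that the columns of $Z$ are $b_1w_1$ and $b_2w_2$, where $b_1\ge b_2\ge0$ and the matrix $W=[V,w_1,w_2]$ has orthonormal columns. The $k$th row $(y_1,y_2,y_3,y_4)$ of $W$ satisfies
\begin{equation*}
x_ky_1=B_{11}y_1+B_{12}y_2+b_1y_3,\qquad x_ky_2=B_{12}y_1+B_{22}y_2+b_2y_4 .
\end{equation*}
Eliminating $x_k$, we see that every row of $W$ satisfies
\begin{equation}\label{e:relation}
\varphi_0(y_1,y_2)+b_1y_2y_3-b_2y_1y_4=0,
\end{equation}
where $\varphi_0=(B_{11}-B_{22})y_1y_2+B_{12}(y_2^2-y_1^2)$. We apply~\eqref{e:quadric} successively to two, three, and four columns of $W$. Note that the sums of $|y_2y_3|$ and of $|y_1y_4|$ over all rows do not exceed $1$.

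For two columns, \eqref{e:quadric} and~\eqref{e:relation} give $\frac\eta2\norm{\varphi_0}\le b_1+b_2\le2b_1$. Put $\lambda=(B_{11}+B_{22})/2$. Then $\norm{B-\lambda\one}_F=\sqrt2\norm{\varphi_0}$, and therefore
\begin{equation*}
\beta:=\norm{(X-\lambda\one)V}_F\le\sqrt2\norm{\varphi_0}+\sqrt2b_1\le8b_1/\eta .
\end{equation*}
Since $x$ has median zero, $|x_k-\lambda|\ge|\lambda|$ for at least $N/2$ indices. By Lemma~\ref{l:quadric} with $h=1$, at least $N/4$ of these indices satisfy $V_{k1}^2>\eta/N$. Hence $\beta\ge|\lambda|\sqrt\eta/2$, and
\begin{equation*}
1=\norm{XV}_F\le\beta+\sqrt2|\lambda|\le4\beta/\eta .
\end{equation*}
Thus $b_1\ge\eta^2/32$.

It follows that $\norm{T[V,w_1]}_F\le(1+2/b_1)\varepsilon\sqrt N\le\eta\sqrt N$. So~\eqref{e:quadric} applies to three columns and the form $\varphi_0+b_1y_2y_3$, whose norm is at least $b_1/2$. Together with~\eqref{e:relation}, it gives $b_2\ge\eta b_1/4\ge\eta^3/128$.

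Now $\norm{TW}_F\le(1+2/b_2)\varepsilon\sqrt N\le\eta\sqrt N$, so~\eqref{e:quadric} applies to four columns. But the nonzero form~\eqref{e:relation} vanishes on all rows of $W$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:all}]
By~\eqref{e:dictionary}, we must show that for all $x\in H$
\begin{equation}\label{e:all x}
c_\delta\frac{\sqrt N}{\log N}|x|\le\norm{\Theta(x)}\le C_\delta\sqrt{N\log N}\,|x| .
\end{equation}
The upper bound follows from~\eqref{e:norm}, Lemma~\ref{l:rows}(d), and the inequality
\begin{equation*}
\norm{\Theta(x)}\le\norm T\,\norm{\diag(x)T^{-1}}_F\le\norm T\,|x|\max_k|r_k| .
\end{equation*}

We turn to the lower bound. None of the events used below depends on $x$. First let $x\in\mathbb R^N$ have median zero, and $X=\diag(x)$. Let $v_1,\dots,v_N$ be real orthonormal right singular vectors of $T$, $|Tv_j|=\sigma_j$. Then
\begin{equation*}
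\norm{\Theta(x)}_F^2=\sum_{j=1}^N\frac{|TXv_j|^2}{\sigma_j^2},\qquad
\sum_{j=1}^N\frac{|Xv_j|^2}{\sigma_j^2}=\norm{XT^{-1}}_F^2=\sum_{k=1}^Nx_k^2|r_k|^2 .
\end{equation*}
Let $l$ be the number of singular values that do not exceed $\varepsilon\sqrt{N/2}$. By~\eqref{e:second}, w.h.p.\ $l\ge2$. Applying Lemma~\ref{l:pair} to $V=[v_{j-1},v_j]$ for $j=2,\dots,l$, we obtain
\begin{align*}
2\norm{\Theta(x)}_F^2
&\ge\sum_{j=2}^l\frac{|TXv_{j-1}|^2+|TXv_j|^2}{\sigma_j^2}
\ge\varepsilon^2N\sum_{j=2}^l\frac{|Xv_{j-1}|^2+|Xv_j|^2}{\sigma_j^2}\\
&\ge\varepsilon^2N\frac{\sigma_1^2}{\sigma_2^2}\sum_{j=1}^l\frac{|Xv_j|^2}{\sigma_j^2}
\ge\varepsilon^2N\frac{\sigma_1^2}{\sigma_2^2}\Bigl(\min_k|r_k|^2-\frac2{\varepsilon^2N}\Bigr)|x|^2 .
\end{align*}
In the last step we used the equality $\sum_{j=1}^N|Xv_j|^2=|x|^2$. By~\eqref{e:least} and~\eqref{e:second}, $\sigma_2/\sigma_1=O_P(1)$. So, by Lemma~\ref{l:rows}(b), there is a non-random $a=a(\delta)>0$ such that for large $N$, with probability at least $1-\delta/3$,
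\begin{equation}\label{e:Frobenius}
\norm{\Theta(x)}_F^2\ge\frac{aN}{\log N}|x|^2\quad\text{for all $x$ with median zero}.
\end{equation}

Next we pass to the spectral norm. We take $m=\lceil\max\{C_0,72/a\}\log N\rceil$ and the projection $Q$ from Lemma~\ref{l:rows}(c). W.h.p.\ $\norm T\le3\sqrt N$, and then
\begin{equation*}
\norm{\Theta(x)}_F^2=\norm{\Theta(x)Q}_F^2+\norm{TXT^{-1}(\one-Q)}_F^2
\le m\norm{\Theta(x)}^2+\frac{36N}m|x|^2 .
\end{equation*}
The last term is at most half of the right side of~\eqref{e:Frobenius}. Hence
\begin{equation*}
\norm{\Theta(x)}\ge\Bigl(\frac{aN}{2m\log N}\Bigr)^{1/2}|x|\ge a'\frac{\sqrt N}{\log N}|x|
\end{equation*}
for all $x$ with median zero, where $a'=a'(\delta)>0$.

Now let $x\in H$ be real. Subtracting a median $\lambda$ from all coordinates of $x$, we obtain a vector $x'$ with median zero. We have $|\lambda|\le|x|$, $|x'|\ge|x|$, and $\Theta(x)=\Theta(x')+\lambda\one$. Therefore $\norm{\Theta(x)}\ge(a'\sqrt N/\log N-1)|x|$. Finally, let $x\in H$ be complex. Since $T$ is real, $\norm{\Theta(x)}$ is at least $\norm{\Theta(\Real x)}$ and at least $\norm{\Theta(\Imag x)}$. One of the vectors $\Real x,\Imag x\in H$ has length at least $|x|/\sqrt2$. This proves~\eqref{e:all x}.
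\end{proof}

The logarithms in~\eqref{e:all} cannot be improved in the class of matrices under consideration. In particular, Theorem~\ref{t:asympt} does not extend to the space of all functions.

\begin{theorem}\label{t:sharp}
Let $\xi$ be Gaussian and $d_1,\dots,d_N$ be distinct. For every $\delta>0$ there are positive $c_\delta'$ and $C_\delta'$ such that for large $N$, with probability at least $1-\delta$, there exist nonconstant functions $f$ and $g$ on the spectrum with the values $0$ and $1$ for which
\begin{equation*}
\norm{f(A)-\mean f\one}\ge c_\delta'N\sqrt{\log N}\,s(f),\qquad
\norm{g(A)-\mean g\one}\le C_\delta'\frac N{\log N}\,s(g).
\end{equation*}
\end{theorem}

\begin{proof}
We write $T=U\Sigma V^*$, where $\Sigma=\diag(\sigma_1,\dots,\sigma_N)$. If the signs of the singular vectors are chosen at random, then $V$ is Haar distributed on the orthogonal group. Its columns are distributed as normalized Gaussian vectors. Therefore w.h.p.
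\begin{equation}\label{e:Haar}
\max_kNV_{k1}^2\ge\log N,\qquad\max_{k,j}NV_{kj}^2\le C\log N .
\end{equation}

Let $f$ be the indicator of the point $d_k$ at which the first maximum is attained. Then $\mean f=1/N$, $s(f)\le N^{-1/2}$, and
\begin{equation*}
\norm{f(A)}=|t_k|\,|r_k|\ge|t_k|\,|V_{k1}|/\sigma_1 .
\end{equation*}
The first inequality follows from~\eqref{e:least}, \eqref{e:columns}, and~\eqref{e:Haar}.

For a set $I$ of indices, let $E_I$ be the corresponding coordinate projection, and $g$ be the indicator of $\{d_k:k\in I\}$. If $1\le|I|\le N/2$, then $s(g)^2\ge|I|/(2N)$, and
\begin{equation*}
\norm{g(A)-\mean g\one}\le\norm T\,\norm{E_IV\Sigma^{-1}}+1 .
\end{equation*}
By the minimax principle, $\sigma_j$ is not less than the least singular value of an $N\times(N-j+1)$ submatrix of $T$. Hence the main theorem of~\cite{RV-rect} gives $\PP(\sigma_j\le uj/\sqrt N)\le(Cu)^j+e^{-cN}$ for $u>0$. Summing over $j$, we obtain $\max_jj/(\sqrt N\sigma_j)=O_P(1)$. So it suffices to find w.h.p.\ a set $I$ with $1\le|I|\le N/2$ and
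\begin{equation}\label{e:set}
\norm{E_I\sqrt NVJ}\le\frac{C\sqrt{|I|}}{\log N},\qquad J=\diag(1,1/2,\dots,1/N).
\end{equation}

Put $L=\lceil\log^3N\rceil$. The first $L$ columns of $V$ can be represented as $\Gamma(\Gamma^*\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian $N\times L$ matrix. W.h.p., the singular values of $\Gamma$ lie within $2\sqrt L$ of $\sqrt N$, and all rows of $\Gamma$ have length at most $2\sqrt L$. From this and~\eqref{e:Haar}, the $k$th row of $\sqrt NVJ$ differs from
\begin{equation*}
y_k=(\Gamma_{k1},\Gamma_{k2}/2,\dots,\Gamma_{kL}/L,0,\dots,0)
\end{equation*}
by a vector of length at most $CL/\sqrt N+C\sqrt{\log N/L}\le C/\log N$. Thus we may replace $\sqrt NVJ$ in~\eqref{e:set} by the matrix with the independent rows $y_k$.

We take $m=\lfloor\frac14\log N\rfloor$ and
\begin{equation*}
I=\{\,k:|\Gamma_{kj}|\le j/m\text{ for }j=1,\dots,m\,\}.
\end{equation*}
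For $0\le u\le1$ we have $u/e\le\PP(|\Gamma_{kj}|\le u)\le u$. Hence
\begin{equation*}
\frac1m\ge\PP(k\in I)\ge e^{-m}\frac{m!}{m^m}\ge e^{-2m}\ge N^{-1/2},
\end{equation*}
and w.h.p.\ $\sqrt N/2\le|I|\le N/2$. Conditionally on $I$, the rows $y_k$, $k\in I$, are independent and identically distributed, and $\EE|y_k|^4\le C$. Their coordinates are independent and symmetric, with variances at most $m^{-2}$. So their covariance matrix has norm at most $m^{-2}$. The mean square Frobenius distance from $|I|^{-1}\sum_{k\in I}y_k^*y_k$ to this covariance matrix is at most $C/|I|$. Therefore w.h.p.\ $\norm{\sum_{k\in I}y_k^*y_k}\le2|I|/m^2$, which gives~\eqref{e:set}.
\end{proof}

\section{Approximation and the experiment}\label{s:experiment}
Minimization of $\norm{f(A)-q(A)}$ over polynomials $q$ of a given degree is in general a genuinely matrix problem; for $f(z)=z^n$ it is the ideal Arnoldi problem of~\cite{GT}. For our matrices it almost reduces to scalar least squares.

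\begin{corollary}\label{c:LS}
Let $q_*$ minimize $\sum_k|f(d_k)-q(d_k)|^2$ among the polynomials $q$ of degree less than $n$. If $T$ has the property from Theorem~\ref{t:all}, then for all $D$, $f$, and $n\ge1$
\begin{equation*}
\norm{f(A)-q_*(A)}\le\frac{2C_\delta}{c_\delta}\log^{3/2}N\,\min_{\deg q<n}\norm{f(A)-q(A)} .
\end{equation*}
If the span of $f,1,z,\dots,z^{n-1}$ satisfies the assumptions of Theorem~\ref{t:asympt}, then the factor before the minimum can be replaced by $1+o_P(1)$.
\end{corollary}

\begin{proof}
We have $\mean{f-q_*}=0$ and $s(f-q_*)\le s(f-q)$ for all $q$ of degree less than $n$. Besides, $|\mean g|\le\norm{g(A)}$, and so $\norm{g(A)-\mean g\one}\le2\norm{g(A)}$ for any $g$. It remains to apply~\eqref{e:all} to $f-q_*$ and $f-q$. For the second assertion, we apply the first formula of Theorem~\ref{t:asympt} to $f-q_*$ and the second one to $f-q$.
\end{proof}

Let $A$ have more than $n$ distinct eigenvalues, and take $f(z)=z^n$. We see that the factor $\norm{\Omega(A)}$ is minimized, with the accuracy stated in Corollary~\ref{c:LS}, by the zeros of the $n$th orthogonal polynomial of the empirical distribution of the eigenvalues. These points satisfy $\mean\Omega=0$. Under this single condition, the matrix argument of $f^{(n)}$ in~\eqref{e:KK} can be replaced by a scalar one at a logarithmic cost.

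\begin{corollary}\label{c:scalar}
Let $T$ have the property from Theorem~\ref{t:all}. Let $D$, $n$, and $z_1,\dots,z_n$ be such that $\mean\Omega=0$. Let $f$ be analytic in a neighborhood of $K=\co\{d_1,\dots,d_N,z_1,\dots,z_n\}$, and $p$ interpolate $f$ at $z_1,\dots,z_n$. Then
\begin{equation*}
\norm{f(A)-p(A)}\le\frac{C_\delta+1}{c_\delta}\log^{3/2}N\;\frac{\norm{\Omega(A)}}{n!}\max_{z\in K}|f^{(n)}(z)| .
\end{equation*}
\end{corollary}

\begin{proof}
Put $g=f-p$ and $b=\max_K|f^{(n)}|/n!$. By the scalar case of~\eqref{e:KK}, $|g|\le b|\Omega|$ on the spectrum. Hence $|\mean g|^2+s(g)^2=\mean{|g|^2}\le b^2s(\Omega)^2$. We apply the upper bound in~\eqref{e:all} to $g$ and the lower bound to $\Omega$.
\end{proof}

Now we return to the experiment of~\cite{KK}. As there, $e_0$ and $e_1$ denote the left and the right sides of~\eqref{e:KK} in the spectral norm. For a probability measure $\nu$, we denote by $s_\nu(g)$ the standard deviation of a function $g$ with respect to $\nu$.

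\begin{corollary}\label{c:experiment}
Let $d_1,d_2,\dots$ be independent of each other and of $T$, and have a common law $\nu$ with a compact support $S$. Let $z_1,\dots,z_n$ be fixed, $f$ be analytic in a neighborhood of $\co(S\cup\{z_1,\dots,z_n\})$, and $p$ interpolate $f$ at $z_1,\dots,z_n$. Assume that $f-p$ is not constant on $S$. Then, in probability as $N\to\infty$,
\begin{equation*}
\frac{e_0}{\varkappa(T)}\to\frac{s_\nu(f-p)}2,\qquad
\frac{e_1}{e_0}\to R=\frac1{n!\,s_\nu(f-p)}
\max_{\substack{t\in[0,1]\\\mu\in\co\{z_1,\dots,z_n\}}}s_\nu(g_{t,\mu}),
\end{equation*}
where $g_{t,\mu}(z)=\Omega(z)f^{(n)}\bigl((1-t)\mu+tz\bigr)$. Moreover, for $u>0$,
\begin{equation*}
\PP\bigl(e_0\le uNs_\nu(f-p)\bigr)\to\exp\Bigl(-\frac1u-\frac1{2u^2}\Bigr).
\end{equation*}
\end{corollary}

\begin{proof}
Almost surely, all $d_k$ lie in $S$ and their empirical distributions converge weakly to $\nu$. We condition on such a sequence. By~\eqref{e:norm} and~\eqref{e:least}, $\varkappa(T)\to\infty$ in probability. So Theorem~\ref{t:asympt} and Remark~\ref{r:fixed} give
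\begin{equation*}
\norm{g(A)}/\varkappa(T)\to s_\nu(g)/2
\end{equation*}
in probability for every $g\in C(S)$; for constant $g$ this is trivial. Both sides are seminorms bounded by the norm of $C(S)$. Taking finite nets, we see that the convergence is uniform on compact subsets of $C(S)$. The functions $g_{t,\mu}$ form such a subset. This proves the first two relations. By~\eqref{e:norm}, the first of them means that $e_0=(1+o_P(1))Ns_\nu(f-p)/(\sqrt N\sigma_1)$. It remains to use~\eqref{e:least}.
\end{proof}

Thus the error $e_0$ grows linearly in $N$, and the limit law of $e_0/N$ has an infinite mean. The ratio $e_1/e_0$ is stable because the same random factor $\varkappa(T)$ enters both quantities. The limit $R$ does not depend on the law of the entries of $T$, but it can depend strongly on the points of interpolation.

\begin{example}\label{ex:disc}
Let $\nu$ be the uniform distribution on the unit disc, and $f(z)=e^z$. Then $s_\nu\bigl(\sum_ja_jz^j\bigr)^2=\sum_{j\ge1}|a_j|^2/(j+1)$.

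For the Taylor polynomial ($z_1=\dots=z_n=0$), the maximum in $R$ is attained at $t=1$, and as $n\to\infty$
\begin{equation*}
R^2=\sum_{j=0}^\infty\frac1{(j!)^2(n+j+1)}\Big/\sum_{j=0}^\infty\frac{(n!)^2}{((n+j)!)^2(n+j+1)}
\to\sum_{j=0}^\infty\frac1{(j!)^2}.
\end{equation*}
So $R$ tends to a number close to $1.51$.

Now let $z_k$ be the $n$th roots of unity, so that $\Omega(z)=z^n-1$. Interpolation replaces $z^j$ by $z^{j\bmod n}$. Hence $n!(e^z-p(z))=z^n-1+O(1/n)$ uniformly in the disc, and $n!\,s_\nu(f-p)=n^{-1/2}+O(1/n)$. On the other hand,
\begin{equation*}
\max_\mu s_\nu(g_{t,\mu})=e^{1-t}s_\nu(e^{tz})+O(n^{-1/2})
\end{equation*}
uniformly in $t$. The main term increases on $[0,1]$, since $t^je^{-t}$ does for $j\ge1$. Therefore
\begin{equation*}
R\sim s_\nu(e^z)\sqrt n\approx0.77\sqrt n,\qquad n\to\infty .
\end{equation*}
This loss does not occur for normal matrices with the spectrum in the disc. Indeed, by the Hermite--Genocchi formula, $n!(e^z-p(z))/\Omega(z)$ is an average of values $e^w$ with $|w|\le1$, so its real part is at least $e^{-1}\cos1$. Hence for such matrices $e_1\le(e^2/\cos1)\,e_0$ for all $n$.
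\end{example}

\begin{remark}
All our results concern large $N$, and we have made no numerical computations. In particular, we do not claim to reproduce the values reported in~\cite{KK} for $N=1024$. The standard deviation $1.11$ of $e_1/e_0$ reported there is not explained by Corollary~\ref{c:experiment}, according to which this ratio concentrates as $N\to\infty$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BD}
P.~Bourgade and G.~Dubach, \emph{The distribution of overlaps between eigenvectors of Ginibre matrices}, Probab. Theory Related Fields \textbf{177} (2020), 397--464.

\bibitem{CEHS}
G.~Cipolloni, L.~Erd\H{o}s, J.~Henheik, and D.~Schr\"oder, \emph{Optimal lower bound on eigenvector overlaps for non-Hermitian ensembles}, arXiv:2301.03549.

\bibitem{CP}
M.~Crouzeix and C.~Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. \textbf{38} (2017), 649--655.

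\bibitem{DS}
P.~Diaconis and M.~Shahshahani, \emph{Generating a random permutation with random transpositions}, Z. Wahrsch. Verw. Gebiete \textbf{57} (1981), 159--179.

\bibitem{Edelman}
A.~Edelman, \emph{Eigenvalues and condition numbers of random matrices}, SIAM J. Matrix Anal. Appl. \textbf{9} (1988), 543--560.

\bibitem{FKK}
M.~Ferus, V.~G. Kurbatov, and I.~V. Kurbatova, \emph{An estimate of approximation of an analytic function of a matrix by a rational function}, arXiv:2108.02036.

\bibitem{GT}
A.~Greenbaum and L.~N. Trefethen, \emph{GMRES/CR and Arnoldi/Lanczos as matrix approximation problems}, SIAM J. Sci. Comput. \textbf{15} (1994), 359--368.

\bibitem{Higham}
N.~J. Higham, \emph{Functions of matrices: theory and computation}, SIAM, Philadelphia, PA, 2008.

\bibitem{KK}
V.~G. Kurbatov and I.~V. Kurbatova, \emph{An estimate of approximation of a matrix-valued function by an interpolation polynomial}, arXiv:1812.01358.

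\bibitem{Mathias}
R.~Mathias, \emph{Approximation of matrix-valued functions}, SIAM J. Matrix Anal. Appl. \textbf{14} (1993), 1061--1063.

\bibitem{OAI}
OpenAI, \emph{A direct proof of the complete Crouzeix inequality}, preprint, 2026, \url{https://github.com/openai/math}.

\bibitem{RV-rect}
M.~Rudelson and R.~Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.

\bibitem{RV-HW}
\bysame, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. \textbf{18} (2013), no.~82, 1--9.

\bibitem{RV-ball}
\bysame, \emph{Small ball probabilities for linear images of high-dimensional distributions}, Int. Math. Res. Not. (2015), no.~19, 9594--9617.

\bibitem{RV-deloc}
\bysame, \emph{Delocalization of eigenvectors of random matrices with independent entries}, Duke Math. J. \textbf{164} (2015), 2507--2538.

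\bibitem{RV-nogaps}
\bysame, \emph{No-gaps delocalization for general random matrices}, Geom. Funct. Anal. \textbf{26} (2016), 1716--1776.

\bibitem{TV}
T.~Tao and V.~Vu, \emph{Random matrices: the distribution of the smallest singular values}, Geom. Funct. Anal. \textbf{20} (2010), 260--297.

\bibitem{Wei}
F.~Wei, \emph{Upper bound for intermediate singular values of random matrices}, arXiv:1606.03931.

\bibitem{YBK}
Y.~Q. Yin, Z.~D. Bai, and P.~R. Krishnaiah, \emph{On the limit of the largest eigenvalue of the large dimensional sample covariance matrix}, Probab. Theory Related Fields \textbf{78} (1988), 509--521.

\end{thebibliography}
\end{document}
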